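\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{alg}{Algorithm}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\I}{\mathcal I}
\newcommand{\B}{\mathcal B}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{A Lyapunov Function for Subsampled Spectral Gradient Methods without Line Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study subsampled Barzilai--Borwein methods for finite sums when the spectral step is taken with no line search and no safeguard. We show that on strictly convex quadratics these nonmonotone iterations have a quadratic Lyapunov function: the quantity $|x_k-x_*|^2+\frac12|x_k-x_{k-1}|^2$ contracts at every step, in the Euclidean norm for the short step and in the inverse Hessian norm for the long one. This gives the exact order of the worst overshoot in terms of the condition number $\kappa$, and the sharp linear rate with a polynomial prefactor, in every dimension. The argument survives subsampling if both gradients in the displacement vector use the same sample. On least squares problems, independent batches of size of order $\kappa\log\kappa$ give linear convergence in mean square up to the sampling error, while batches of size $\kappa/64$ can diverge. Nested samples with growth factor $1+c/\kappa$ are stable for every ordering of the data. Sampling errors are amplified by a constant under the short step and by a factor of exact order $\sqrt\kappa$ under the long step. For logistic regression the short step converges in a ball whose radius does not depend on $\kappa$.
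\end{abstract}

\section{Introduction}
We consider the finite sum problem
\begin{equation}\label{prob}
\min_{x\in\R^n}f_{\N}(x),\qquad f_{\N}(x)=\frac1N\sum_{j\in\N}f_j(x),\qquad \N=\{1,\dots,N\},
\end{equation}
where the functions $f_j$ are twice continuously differentiable and
\begin{equation}\label{muL}
0\prec\mu I\preceq\nabla^2f_j(x)\preceq LI\quad\text{for all $j$ and $x$},\qquad \kappa:=L/\mu .
\end{equation}
Regularized least squares and logistic regression are the standard examples. A subsampled spectral gradient method replaces $f_\N$ at each iteration by the mean over a subset of $\N$, and takes its steplength from a formula of Barzilai and Borwein \cite{BB}.

Bellavia, Krklec Jerinki\'c and Malaspina \cite{BKM} proposed four such methods. They differ in whether the samples are nested and in how the gradient displacement is formed. The convergence analysis in \cite{BKM} rests on a nonmonotone line search and treats the four methods alike. The experiments, however, favour nested samples, a small growth factor, and a displacement computed on the current sample. The authors close by pointing to mini-batch versions and to unbounded samples.

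These are questions about the spectral step itself. It can be $\kappa$ times longer than the safe step $1/L$, so it magnifies sampling errors, and the errors in turn affect the next steplength. We ask how large the samples must be for this feedback to be stable, and how much accuracy is lost.

Our starting point is an elementary inequality. For the short Barzilai--Borwein step on a strictly convex quadratic with minimizer $x_*$,
\begin{equation}\label{intro}
\|x_{k+1}-x_*\|^2+\|x_{k+1}-x_k\|^2\le\|x_k-x_*\|^2+\tfrac12\|x_k-x_{k-1}\|^2 .
\end{equation}
The long step, which is the one used in \cite{BKM}, satisfies the same inequality in the norm of the inverse Hessian. The proof tolerates changes of the function between iterations, and it leads to the following results. No constant in them depends on $n$ or $N$.
\begin{itemize}
\item \emph{Full sample.} On quadratics both steps give Q-linear convergence of a norm of the pair $(x_k-x_*,x_k-x_{k-1})$. With the long step, started by exact line search,
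\[
\|\nabla f_\N(x_k)\|\le\min\Big\{\kappa^{3/2},\ 8(k+\kappa)^{3/2}\Big(\frac{\kappa-1}{\kappa+1}\Big)^k\Big\}\|\nabla f_\N(x_0)\| .
\]
The order $\kappa^{3/2}$ and the factor $(\kappa-1)/(\kappa+1)$ are both sharp.
\item \emph{Non-nested samples.} For quadratic $f_j$ and independent batches, the critical batch size for mean square stability is $\kappa$, up to a logarithm, for both steps.
\item \emph{Nested samples.} For quadratic $f_j$, a growth factor $1+c/\kappa$ gives stability for every ordering of the data. On an unbounded sample the short step attains a mean square error of the same worst-case order as the exact sample minimizer.
\item \emph{Displacement vector.} If both gradients use one sample, sampling errors are amplified by a factor of order $1$ for the short step and $\sqrt\kappa$ for the long one. If they use consecutive samples, no finite factor exists.
\end{itemize}
For functions that are not quadratic we obtain local results. Some restriction is unavoidable, since the unmodified method can fail on strongly convex functions \cite{BDH}.

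Convergence of the exact method on quadratics is due to Raydan \cite{Ray}, R-linear convergence to Dai and Liao \cite{DL}, and the factor $1-1/\kappa$ to Li and Sun \cite{LS}. These proofs build their constants by a recursion over the spectrum; Hilbert spaces are treated in \cite{AK}. Yang and Yuan \cite{YY1} recently found the sharp asymptotic factor, in the form $C_\epsilon(H)(\frac{\kappa-1}{\kappa+1}+\epsilon)^k$, where $H$ is the Hessian. They also proved R-linear convergence by compactness \cite{YY2}, and studied Lyapunov functions for the exact dynamics through the spectral decomposition of $H$ \cite{YY3}. We are not aware of an earlier statement of \eqref{intro}, or of a bound on the overshoot that is polynomial in $\kappa$ uniformly in $n$.

Lyapunov functions containing $\|x_k-x_{k-1}\|^2$ are used by Malitsky and Mishchenko \cite{MM} and, for a modified short step, by Zhou, Ma and Yang \cite{ZMY}. Those methods apply to all smooth convex functions, but they limit the growth of the steplength. In the variance reduced method of \cite{TMDQ} the spectral step is computed from full gradients and divided by the epoch length. Growing samples with a fixed step of order $1/L$ are analysed in \cite{BCNW,FS}, and gradient differences on a common sample are standard in stochastic quasi-Newton methods \cite{SYG}. Here the spectral step is neither limited nor rescaled.

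Section 2 describes the methods. Section 3 contains the Lyapunov inequality and the convergence theorems. Section 4 gives examples showing in what sense they are sharp.

\section{The Method}
For a sample $\N_k$ of size $N_k$ we write
\[
f_{\N_k}=\frac1{N_k}\sum_{j\in\N_k}f_j,\qquad g_k=\nabla f_{\N_k}(x_k),\qquad s_{k-1}=x_k-x_{k-1}.
\]
With $\I_k=\N_k\cap\N_{k-1}$, assumed nonempty when it is used, the three displacement vectors of \cite{BKM} are
\begin{align*}
y^{(1)}_{k-1}&=\nabla f_{\N_k}(x_k)-\nabla f_{\N_k}(x_{k-1}),\\
y^{(2)}_{k-1}&=\nabla f_{\N_k}(x_k)-\nabla f_{\N_{k-1}}(x_{k-1}),\\
y^{(3)}_{k-1}&=\nabla f_{\I_k}(x_k)-\nabla f_{\I_k}(x_{k-1}).
\end{align*}
Each of them defines a \emph{long} and a \emph{short} spectral step,
\begin{equation}\label{steps}
\beta_k=\frac{s_{k-1}^Ts_{k-1}}{s_{k-1}^Ty_{k-1}}\quad\text{(long)},\qquad
\beta_k=\frac{s_{k-1}^Ty_{k-1}}{y_{k-1}^Ty_{k-1}}\quad\text{(short)}.
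\end{equation}
One formula is used throughout a run. In the exceptional case $s_{k-1}=0$ we put $\alpha_k=\beta_k=1/L$ below. The first iterate is $x_1=x_0-\alpha_0g_0$, with any $\alpha_0>0$.

\begin{alg}\label{alg}($k$-th iteration, $k\ge1$)
\begin{center}
\begin{tabular}{r|l}
1& choose the sample $\N_k$ and compute $g_k$\\
2& compute $y_{k-1}$ according to Table \ref{tab}, and $\beta_k$ by \eqref{steps}\\
3& set $\alpha_k=\beta_k$, or choose any $\alpha_k\in[\frac1{2L},\beta_k]$\\
4& set $x_{k+1}=x_k-\alpha_kg_k$
\end{tabular}
\end{center}
\end{alg}

We call the method \emph{pure} if $\alpha_k=\beta_k$ for all $k\ge1$. For $y^{(1)}$ and $y^{(3)}$, assumption \eqref{muL} gives $\beta_k\in[1/L,1/\mu]$. The freedom in line 3 then covers backtracking by halving, with an Armijo constant at most $1/2$ and any nonnegative tolerance for nonmonotonicity. Safeguards that contain $[\mu,L]$ are never active.

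\begin{table}[h]
\centering
\caption{The methods of \cite{BKM}, and the worst-case order of the factor multiplying the sampling error $\sup_j\|\xi_j\|/\mu$ (Theorems \ref{thm:acc} and \ref{thm:comp}).}\label{tab}
\medskip
\begin{tabular}{c|c|c|c|c}
\hline
Name&Samples&Displacement&Long step&Short step\\
\hline
SG\_N\_1&nested&$y^{(1)}$&$\sqrt\kappa$&$1$\\
SG\_N\_2&nested&$y^{(2)}$&unbounded&unbounded\\
SG\_I\_1&non-nested&$y^{(1)}$&$\sqrt\kappa$&$1$\\
SG\_I\_3&non-nested&$y^{(3)}$&$\sqrt\kappa$&$1$\\
\hline
\end{tabular}
\end{table}

Let $x_*$ be the minimizer of $f_\N$ and $H=\nabla^2f_\N(x_*)$. We use the notation
\begin{gather*}
e_k=x_k-x_*,\qquad \xi_k=\nabla f_{\N_k}(x_*),\qquad \varepsilon_k=\max\{\|\xi_k\|,\|\xi_{k-1}\|\},\\
R_0=\max\{\|e_0\|,\|e_1\|\},\qquad q=1-\frac1{100\kappa}.
\end{gather*}
To each step we attach an inner product and a constant:
\begin{equation}\label{ip}
\begin{aligned}
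(u,v)&=u^Tv,&K&=1&&\text{(short step)},\\
(u,v)&=\mu\,u^TH^{-1}v,&K&=\sqrt\kappa&&\text{(long step)}.
\end{aligned}
\end{equation}
The associated norm is $|\cdot|$, while $\|\cdot\|$ is always Euclidean. In both cases $H$ is self-adjoint and
\begin{equation}\label{norms}
|v|\le\|v\|\le K|v|,\qquad \mu\,v^THv\le|Hv|^2 .
\end{equation}
The reason for \eqref{ip} is that, when $y=Hs$, both formulas \eqref{steps} read $(s,y)/|y|^2$. The Lyapunov function is
\[
V_k=|e_k|^2+\tfrac12|s_{k-1}|^2 ,
\]
and it satisfies $V_1\le3R_0^2$.

\section{Convergence}
The idea is to split the new gradient into a part parallel to the last step and a part orthogonal to it. Curvature along the last step controls the first part. The second part is also the orthogonal part of the displacement vector, and the spectral step makes it at most half as long as the last step.

\begin{lemma}\label{lem:geo}
Let $(\cdot,\cdot)$ be any inner product, with norm $|\cdot|$ and distance $\dist$. If $(s,y)>0$ and $0<\alpha\le\omega(s,y)/|y|^2$, then for every vector $h$
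\[
\alpha|h|\le\Big(\omega\alpha\frac{(h,s)^2}{(s,y)}+\frac{\omega^2}4|s|^2\Big)^{1/2}+\alpha\dist(h-y,\R s).
\]
\end{lemma}
\begin{proof}
Let $v^\parallel$ and $v^\perp$ be the components of $v$ along $s$ and orthogonal to $s$. Since $h=h^\parallel+y^\perp+(h-y)^\perp$,
\[
|h|\le\big(|h^\parallel|^2+|y^\perp|^2\big)^{1/2}+\dist(h-y,\R s).
\]
By the Cauchy--Schwarz inequality $\alpha\le\omega|s|^2/(s,y)$, so $\alpha^2|h^\parallel|^2\le\omega\alpha(h,s)^2/(s,y)$. If $\vartheta$ is the angle between $s$ and $y$, then $\alpha|y^\perp|\le\omega|s|\cos\vartheta\sin\vartheta\le\omega|s|/2$.
\end{proof}

We first apply the lemma without subsampling.

\begin{thm}\label{thm:full}
Let $f_\N$ be quadratic and $\N_k=\N$ for all $k$. For either step:
\begin{enumerate}
\item[(i)] For every $k\ge1$,
\[
|e_{k+1}|^2+|s_k|^2\le|e_k|^2+\tfrac12|s_{k-1}|^2\quad\text{and}\quad V_{k+1}\le\Big(1-\frac{\mu\alpha_k}4\Big)V_k .
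\]
\item[(ii)] If $\alpha_0\le g_0^Tg_0/g_0^THg_0$, then $|e_k|\le|e_0|$ for all $k$. Consequently
\begin{gather*}
\|e_k\|\le K\|e_0\|,\qquad \|g_k\|\le K\kappa\|g_0\|,\\
f_\N(x_k)-f_\N(x_*)\le K^2\kappa\,\big(f_\N(x_0)-f_\N(x_*)\big).
\end{gather*}
\end{enumerate}
\end{thm}
\begin{proof}
If $s=s_{k-1}$ vanishes, then $x_k=x_*$ and (i) is trivial. Otherwise let $y=Hs$. Then $g_k-y=g_{k-1}\in\R s$, and $(g_k,s)^2=(He_k,s)^2\le(g_k,e_k)(s,y)$. Lemma \ref{lem:geo} with $\omega=1$ gives
\begin{equation}\label{key}
|s_k|^2\le\alpha_k(g_k,e_k)+\tfrac14|s_{k-1}|^2 .
\end{equation}
Since $|e_{k+1}|^2=|e_k|^2-2\alpha_k(g_k,e_k)+|s_k|^2$, the first inequality in (i) follows. In the same way
\[
V_{k+1}\le|e_k|^2-\tfrac12\alpha_k(g_k,e_k)+\tfrac38|s_{k-1}|^2 .
\]
This gives the second one, because $(g_k,e_k)\ge\mu|e_k|^2$ and $\mu\alpha_k\le1$.

For (ii), put $m_i=g_0^TH^ig_0$. The Cauchy--Schwarz inequality gives $m_0/m_1\le m_{-1}/m_0\le m_{-2}/m_{-1}$. The last two quotients equal $(g_0,e_0)/|g_0|^2$ for the two inner products. Hence $\alpha_0|g_0|^2\le(g_0,e_0)$, which means $|e_1|^2+|s_0|^2\le|e_0|^2$. By (i), $|e_k|\le|e_0|$ for all $k$. The remaining bounds follow from \eqref{norms} and \eqref{muL}.
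\end{proof}

The bound in (ii) is uniform over all matrices with a given condition number. Applying it to two auxiliary matrices yields a nonasymptotic form of the rate found in \cite{YY1}.

\begin{thm}\label{thm:rate}
In the setting of Theorem \ref{thm:full}, let $\kappa>1$ and consider the pure method with the long step and $\alpha_0=g_0^Tg_0/g_0^THg_0$. Then, for $k\ge1$,
\[
\|g_k\|\le 8\,(k+\kappa)^{3/2}\Big(\frac{\kappa-1}{\kappa+1}\Big)^k\|g_0\| .
\]
\end{thm}
\begin{proof}
Fix $k$ with $g_k\ne0$. Put $\eta=(L-\mu)/(k+\kappa-1)$, $a=\mu-\eta>0$ and $b=L+\eta$. The matrices $H^-=H-aI$ and $H^+=bI-H$ have spectrum in $[\eta,L-\mu+\eta]$, so their condition numbers are at most $k+\kappa$.

The coefficient $\sigma_i=1/\alpha_i$ is the Rayleigh quotient of $H$ at $g_{i-1}$ (at $g_0$ if $i=0$), and $g_{i+1}=(\sigma_iI-H)g_i/\sigma_i$. Run the same method on quadratics with Hessians $H^\pm$ and initial gradient $g_0$. By induction, their gradients $g_i^\pm$ are parallel to $g_i$, their coefficients are $\sigma_i-a$ for $H^-$ and $b-\sigma_i$ for $H^+$, and
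\[
g^-_{i+1}=\frac{(\sigma_iI-H)g_i^-}{\sigma_i-a},\qquad g^+_{i+1}=\frac{(H-\sigma_iI)g_i^+}{b-\sigma_i}.
\]
Therefore
\[
\|g_k\|=\|g_k^-\|\prod_{i<k}\Big(1-\frac a{\sigma_i}\Big)=\|g_k^+\|\prod_{i<k}\Big(\frac b{\sigma_i}-1\Big).
\]
Theorem \ref{thm:full}(ii) gives $\|g_k^\pm\|\le(k+\kappa)^{3/2}\|g_0\|$. Take the geometric mean of the two expressions with weights $p=b/(a+b)$ and $1-p$. By the weighted inequality of means,
\[
\Big(1-\frac a{\sigma_i}\Big)^p\Big(\frac b{\sigma_i}-1\Big)^{1-p}\le\frac{b-a}{b+a}=\frac{\kappa-1}{\kappa+1}\Big(1+\frac2{k+\kappa-1}\Big).
\]
The $k$-th power of the last bracket is at most $\exp(2)<8$.
\end{proof}

The geometric factor is attained for $H=\diag(\mu,L)$ and $g_0=(1,1)^T$.

To handle subsampling we need a perturbed version of Theorem \ref{thm:full}(i). We have not tried to optimize the numerical constants.

\begin{lemma}\label{lem:pert}
Let $A$ be self-adjoint for an inner product $(\cdot,\cdot)$, with spectrum in $[\mu,L]$. Let $g=Ae+r+\xi$, $D=(e,Ae)$ and $0<\alpha\le1/\mu$. Suppose that vectors $s,y$ and numbers $\varepsilon,z$ satisfy the following conditions.
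\begin{enumerate}
\item[(a)] Either $s=0$ and $\alpha=1/L$, or $s\neq0$ and
\[
(s,As)\le1.1(s,y),\quad \alpha\le1.01\frac{(s,y)}{|y|^2},\quad \dist(Ae-y,\R s)\le\frac{|Ae|+|y|}{200}+\varepsilon .
\]
\item[(b)] $|r|\le|Ae|/200$ and $|\xi|\le\varepsilon$.
\item[(c)] $|\alpha(r,e)-z|\le10^{-3}(\alpha D+\alpha^2|Ae|^2)$.
\end{enumerate}
Then
\[
|e-\alpha g|^2+\tfrac12|\alpha g|^2\le\Big(1-\frac{\mu\alpha}{20}\Big)\big(|e|^2+\tfrac12|s|^2\big)+\frac{140\,\alpha\varepsilon^2}\mu-2z .
\]
\end{lemma}
\begin{proof}
Let $P=(1.111\,\alpha D+0.256|s|^2)^{1/2}$. If $s\ne0$, then $(Ae,s)^2\le D(s,As)\le1.1D(s,y)$ and $\alpha|y|\le1.01|s|\le2P$. Lemma \ref{lem:geo} with $\omega=1.01$ gives
\[
\alpha|Ae|\le P+\frac{\alpha|Ae|+2P}{200}+\alpha\varepsilon .
\]
This also holds if $s=0$, since then $\alpha|Ae|^2\le D$. Hence $\alpha|Ae|\le1.016P+1.006\,\alpha\varepsilon$ and, by (b), $\alpha|g|\le1.022P+2.02\,\alpha\varepsilon$. Using $(u+v)^2\le1.05u^2+21v^2$ we obtain
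\begin{equation}\label{S}
\max\{\alpha^2|Ae|^2,\alpha^2|g|^2\}\le S:=1.223\,\alpha D+0.282|s|^2+86\,\alpha^2\varepsilon^2 .
\end{equation}
The left-hand side of the claim equals
\[
|e|^2-2\alpha D-2\alpha(r,e)-2\alpha(\xi,e)+\tfrac32\alpha^2|g|^2 .
\]
Since $D\ge\mu|e|^2$, we have $2|(\xi,e)|\le0.1D+10\varepsilon^2/\mu$. By (c), \eqref{S} and $\alpha\le1/\mu$, the expression is therefore at most
\[
|e|^2-1.898\,\alpha D+1.502\,S+\frac{10\alpha\varepsilon^2}\mu-2z
\le|e|^2-\frac{\alpha D}{20}+0.45|s|^2+\frac{140\,\alpha\varepsilon^2}\mu-2z .
\]
The claim follows from $D\ge\mu|e|^2$ and $0.45\le\frac12(1-\mu\alpha/20)$.
\end{proof}

Put $c_0=10^{-3}$, and call a matrix $M$ \emph{accurate at} $v$ if
\begin{equation}\label{accurate}
\|(M-H)v\|\le c_0\,(\mu\,v^THv)^{1/2}.
\end{equation}
By \eqref{norms}, this implies $|(M-H)v|\le c_0|Hv|$ in both norms. It also implies $|v^T(M-H)v|\le c_0v^THv$.

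\begin{lemma}\label{lem:check}
Suppose that $g_i=M_ie_i+\xi_i$ with $M_i$ accurate at $e_i$, for $i=k-1,k$, and that $y_{k-1}=Ms_{k-1}$ with $M$ accurate at $s_{k-1}$. Then (a) and (b) of Lemma \ref{lem:pert} hold for the inner product \eqref{ip}, with
\begin{gather*}
A=H,\quad e=e_k,\quad s=s_{k-1},\quad y=Hs,\\
r=(M_k-H)e_k,\quad \xi=\xi_k,\quad \varepsilon=\varepsilon_k,\quad\alpha=\alpha_k .
\end{gather*}
For the short step, (c) holds with $z=0$.
\end{lemma}
\begin{proof}
Condition (b) is immediate. So is (c) for the short step, since $|r^Te|\le c_0D$. Let $s\ne0$. Accuracy at $s$ gives $|s^TMs-s^THs|\le c_0s^THs$ and $\|Ms\|\ge(1-c_0)\|Hs\|$. Hence, for either step,
\[
\alpha_k\le\beta_k\le\frac{1+c_0}{(1-c_0)^2}\frac{(s,Hs)}{|Hs|^2}\le1.01\frac{(s,y)}{|y|^2}.
\]
Finally, $He_k-Hs=He_{k-1}=g_{k-1}-(M_{k-1}-H)e_{k-1}-\xi_{k-1}$ and $g_{k-1}\in\R s$. The distance in (a) is thus at most $c_0|He_{k-1}|+\varepsilon_k\le c_0(|He_k|+|Hs|)+\varepsilon_k$.
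\end{proof}

The next theorem applies to any sequence of samples with sufficiently accurate Hessians. From now on $\B$ is the closed Euclidean ball with centre $x_*$ and radius $R\in(0,\infty]$.

\begin{thm}\label{thm:acc}
Consider Algorithm \ref{alg} with either step and with $y^{(1)}$ or $y^{(3)}$. Assume that every sample $\mathcal S$ in use ($\N_k$, and also $\I_k$ in the case of $y^{(3)}$) satisfies
\begin{equation}\label{rel}
\Big(1-\frac{c_0}{\sqrt\kappa}\Big)H\preceq\nabla^2f_{\mathcal S}(x)\preceq\Big(1+\frac{c_0}{\sqrt\kappa}\Big)H\qquad(x\in\B),
\end{equation}
and that
\begin{equation}\label{ball}
K\max\Big\{2R_0,\ \frac{100}\mu\sup_j\|\xi_j\|\Big\}\le R .
\end{equation}
Then all iterates lie in $\B$ and, for $k\ge1$,
\begin{equation}\label{main}
\|x_k-x_*\|^2\le K^2\max\Big\{4q^{k-1}R_0^2,\ \frac{10^4}{\mu^2}\max_{0\le j<k}q^{k-1-j}\|\xi_j\|^2\Big\}.
\end{equation}
\end{thm}
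\begin{proof}
We have $x_0,x_1\in\B$. Suppose that $x_0,\dots,x_k\in\B$. Averaging Hessians along segments in $\B$ gives $g_i=M_ie_i+\xi_i$ for $i\le k$, and $y_{k-1}=Ms_{k-1}$. Each of these matrices has the form $H+H^{1/2}EH^{1/2}$ with $\|E\|\le c_0/\sqrt\kappa$, so it is accurate at every vector. Thus Lemma \ref{lem:check} applies.

For the long step we must still check (c). In its norm, $|r|=\sqrt\mu\,\|EH^{1/2}e\|\le c_0|He|/\sqrt\kappa$. Moreover $|e|^2/\kappa\le2\mu\alpha|e|^2\le2\alpha D$, because $\alpha\ge1/(2L)$. Hence
\[
\alpha|(r,e)|\le\sqrt2\,c_0\,\alpha|He|\sqrt{\alpha D},
\]
and (c) holds with $z=0$. For both steps, Lemma \ref{lem:pert} now implies
\begin{equation}\label{rec}
V_{k+1}\le(1-\gamma_k)V_k+\gamma_k\frac{3500\,\varepsilon_k^2}{\mu^2},\qquad\gamma_k=\frac{\mu\alpha_k}{25}\in\Big[\frac1{50\kappa},1\Big].
\end{equation}
Distinguishing whether or not $V_k$ exceeds $7000\varepsilon_k^2/\mu^2$, we get
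\[
V_{k+1}\le\max\{qV_k,\ 7000\,\varepsilon_k^2/\mu^2\}.
\]
Iterate this, and use $V_1\le3R_0^2$, $7000/q\le10^4$ and \eqref{norms}. The result is \eqref{main} at index $k+1$. By \eqref{ball}, $x_{k+1}\in\B$, which completes the induction.
\end{proof}

In particular $x_k\to x_*$ if $\xi_k\to0$, and the convergence is R-linear if that of $\xi_k$ is. No condition on the tolerances of a line search appears, whereas the R-linear result of \cite{BKM} requires them to decay geometrically.

For quadratic $f_j$ one can take $R=\infty$. The matrix Chernoff inequality \cite{Tropp} then shows that $m$ independent uniform indices violate \eqref{rel} with probability at most $2n\exp(-c_0^2m/(3\kappa^2))$. If the batches are independent, much smaller ones suffice. We use Bernstein's inequality for vectors \cite{Pin}: if $X_1,\dots,X_m$ are independent and centred, with $\|X_i\|\le b$ and $\E\|X_i\|^2\le w$, then
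\begin{equation}\label{bern}
\Pr\Big(\Big\|\frac1m\sum_iX_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{mt^2}{2w+2bt/3}\Big).
\end{equation}

\begin{thm}\label{thm:ind}
There is an absolute constant $C$ with the following property. Let the $f_j$ be quadratic and $G=\max_j\|\nabla f_j(x_*)\|$. Let $\N_k$ consist of $N_k$ indices drawn uniformly, with replacement and independently of the past, where the sizes are fixed in advance and
\[
C\kappa\log(2\kappa)\le N_0\le N_1\le\cdots .
\]
Then the pure method with $y^{(1)}$ and either step satisfies, for every $x_0$ and $k\ge1$,
\[
\E\|x_k-x_*\|^2\le K^2\Big(4q^{k-1}\E R_0^2+\frac{300\,G^2}{\mu^2}\sum_{j=0}^{k-2}\frac{q^{k-2-j}}{N_j}\Big).
\]
In particular, $x_k\to x_*$ in mean square whenever $N_k\to\infty$. If the $f_j$ have a common minimizer, a constant batch size gives linear convergence.
\end{thm}
\begin{proof}
Let $H_k=\nabla^2f_{\N_k}$. For a fixed $v\ne0$ and a uniform index $j$, the vector $X=(\nabla^2f_j-H)v$ is centred, with $\|X\|\le L\|v\|$ and $\E\|X\|^2\le Lv^THv$. Apply \eqref{bern} with $t=c_0(\mu v^THv)^{1/2}$, and note that $L\|v\|t\le c_0Lv^THv$. It follows that $H_k$ fails to be accurate at $v$ with probability at most $2\exp(-c_0^2N_k/(3\kappa))$.

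Let $F_k$ be the event that $H_k$ fails to be accurate at $e_k$ or at $s_{k-1}$ (only at $e_0$ if $k=0$). These vectors are determined by the earlier samples. The conditional probability of $F_k$ is therefore at most $p_k=4\exp(-c_0^2N_k/(3\kappa))$. We choose $C$ so large that
\begin{equation}\label{pk}
162\,\kappa^6p_k\le\frac1{40\kappa N_k}.
\end{equation}
This is possible because $(N_k/\kappa)\exp(-c_0^2N_k/(6\kappa))$ is bounded by an absolute constant, while $\exp(-c_0^2N_k/(6\kappa))\le(2\kappa)^{-c_0^2C/6}$.

\emph{Accurate samples.} Outside $F_k\cup F_{k-1}$, Lemma \ref{lem:check} applies, with $r=(H_k-H)e_k$. For the short step put $z_k=0$. For the long step put
\[
z_k=\bar\alpha\,\big((H_k-H)e_k,e_k\big),\qquad\bar\alpha=\frac{s^Ts}{s^THs},\qquad s=s_{k-1},
\]
with $\bar\alpha=1/L$ if $s=0$. This defines $z_k$ on the whole probability space, and $\E z_k=0$ because $\bar\alpha$ and $e_k$ do not depend on $\N_k$. If $s=0$, then (c) is trivial. Otherwise, accuracy at $s$ gives
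\[
|\alpha_k-\bar\alpha|=\alpha_k\frac{|s^T(H_k-H)s|}{s^THs}\le c_0\alpha_k\sqrt{\mu\bar\alpha}\le2c_0\alpha_k\sqrt{\mu\alpha_k}.
\]
Together with $|r|\le c_0|He_k|$ and $\mu|e_k|^2\le D$, this yields
\[
|\alpha_k(r,e_k)-z_k|\le2c_0^2\,\alpha_k|He_k|\sqrt{\alpha_kD},
\]
so (c) holds. Since $1/L\le\alpha_k\le1/\mu$, Lemma \ref{lem:pert} gives
\begin{equation}\label{good}
V_{k+1}+2z_k\le\Big(1-\frac1{20\kappa}\Big)V_k+\frac{140\,\varepsilon_k^2}{\mu^2}\qquad\text{outside }F_k\cup F_{k-1}.
\end{equation}

\emph{Inaccurate samples.} Let $U_k=|e_k|^2+G^2/\mu^2$ for $k\ge1$. For every sample, $|s_k|\le\kappa^{3/2}|e_k|+G/\mu$ and $|z_k|\le\kappa^{3/2}|e_k|^2$. Thus $V_{k+1}\le2|e_k|^2+\frac52|s_k|^2\le7\kappa^3|e_k|^2+5G^2/\mu^2$, and
\[
V_{k+1}+2z_k\le9\kappa^3U_k,\qquad U_{k+1}\le9\kappa^3U_k\qquad(k\ge1).
\]
For $k\ge2$, conditioning on the samples that precede each event gives
\begin{equation}\label{bad}
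\begin{aligned}
\E\big[(V_{k+1}+2z_k)\mathbf 1_{F_k\cup F_{k-1}}\big]&\le9\kappa^3p_k\E U_k+81\kappa^6p_{k-1}\E U_{k-1}\\
&\le162\,\kappa^6p_{k-1}\E U_{k-1}.
\end{aligned}
\end{equation}
We have $\E\varepsilon_k^2\le2G^2/N_{k-1}$. Combining \eqref{pk}, \eqref{good} and \eqref{bad}, we obtain for $k\ge2$
\begin{equation}\label{two}
\E V_{k+1}\le\Big(1-\frac1{20\kappa}\Big)\E V_k+\frac1{40\kappa}\E|e_{k-1}|^2+\frac{281\,G^2}{\mu^2N_{k-1}} .
\end{equation}

\emph{The first iteration.} The case $k=1$ needs a separate estimate, because $\alpha_0$ is arbitrary and may depend on $\N_0$. Put $U_0=|e_0|^2+G^2/\mu^2$. On $F_0\setminus F_1$, the only condition that may fail is the distance bound in (a). That distance is at most $|He_0|\le L|e_0|$, so \eqref{good} holds there with $\varepsilon_1^2$ replaced by $\varepsilon_1^2+L^2|e_0|^2$. The event $F_1$ contributes at most $9\kappa^3p_1\E U_1$. By \eqref{pk},
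\begin{align*}
\E V_2&\le\E V_1+\frac{280\,G^2}{\mu^2N_0}+140\kappa^2p_0U_0+9\kappa^3p_0\E U_1\\
&\le3.025\,\E R_0^2+\frac{281\,G^2}{\mu^2N_0}.
\end{align*}

\emph{Conclusion.} Let $Y_k=\E V_k+\E|e_{k-1}|^2/(30\kappa)$. Then $Y_2\le4q\,\E R_0^2+281G^2/(\mu^2N_0)$, and \eqref{two} gives
\[
Y_{k+1}\le qY_k+\frac{281\,G^2}{\mu^2N_{k-1}}\qquad(k\ge2).
\]
Iterating and using \eqref{norms} proves the bound for $k\ge2$. For $k=1$ it is trivial.
\end{proof}

We now turn to nested samples. Consecutive functions then share most of their terms, and no sample needs to resemble $f_\N$.

\begin{thm}\label{thm:nest}
Consider Algorithm \ref{alg} with $y^{(1)}$ and arbitrary nested samples such that
\begin{equation}\label{tau}
N_k\le\tau N_{k-1},\qquad\tau=1+10^{-5}/\kappa .
\end{equation}
Then \eqref{main} holds in each of the following cases.
\begin{enumerate}
\item[(i)] The $f_j$ are quadratic, and either step is used.
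\item[(ii)] The short step is used, \eqref{ball} holds, and
\begin{equation}\label{var}
\nabla^2f_j(x)\preceq1.1\,\nabla^2f_j(x')\qquad(j\in\N,\ x,x'\in\B).
\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}
In case (i), \eqref{ball} and \eqref{var} hold with $R=\infty$. As in Theorem \ref{thm:acc}, it is enough to prove \eqref{rec} when $x_{k-1},x_k\in\B$. For the long step we use at iteration $k$ the inner product $\mu u^TH_k^{-1}v$, where $H_k=\nabla^2f_{\N_k}$, and we measure $V_{k+1}$ in its norm. The bounds $|v|\le\|v\|\le K|v|$ remain valid.

Let $A$ and $A'$ be the averages of $\nabla^2f_{\N_k}$ over the segments $[x_*,x_k]$ and $[x_*,x_{k-1}]$. We apply Lemma \ref{lem:pert} with this $A$, with $e=e_k$, $s=s_{k-1}$, $y=y_{k-1}^{(1)}$, $\xi=\xi_k$, $\varepsilon=\varepsilon_k$, and with $r=0$, $z=0$. Conditions (b) and (c) are clear. Let $s\neq0$. Then $\beta_k=(s,y)/|y|^2$. The inequality $(s,As)\le1.1(s,y)$ follows from \eqref{var} for the short step, and from $y=As$ for the long one.

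It remains to bound the distance in (a). Let $\theta=1-N_{k-1}/N_k\le\tau-1$. Let $M$ be the average over $[x_*,x_{k-1}]$ of $N_k^{-1}\sum_{j\in\N_k\setminus\N_{k-1}}\nabla^2f_j$. Then
\[
Ae-y=\nabla f_{\N_k}(x_{k-1})-\xi_k=(1-\theta)(g_{k-1}-\xi_{k-1})+Me_{k-1},
\]
so $\dist(Ae-y,\R s)\le\varepsilon_k+\|Me_{k-1}\|$. We have $0\preceq M\preceq\theta LI$, $M\preceq A'$ and $e_{k-1}=e-s$. By \eqref{var},
\[
\|Me_{k-1}\|^2\le\theta L\,e_{k-1}^TA'e_{k-1}\le2.2\,\theta L\,(e^TAe+s^Ty)\le2.2\,\theta\kappa\,(|Ae|^2+|y|^2).
\]
The last step uses $\mu e^TAe\le|Ae|^2$ and $\mu s^Ty\le|y|^2$, which hold in both norms. Since $2.2\,\theta\kappa\le200^{-2}$, condition (a) holds.

For the long step, $H_k\succeq H_{k-1}/\tau$, so the change of norm multiplies $V_k$ by at most $\tau$. In all cases, therefore,
\[
V_{k+1}\le\tau\Big(1-\frac{\mu\alpha_k}{20}\Big)V_k+\frac{140\,\alpha_k\varepsilon_k^2}\mu .
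\]
As $\tau-1\le2\cdot10^{-5}\mu\alpha_k$, this implies \eqref{rec}.
\end{proof}

Consider the logistic losses $f_j(x)=\log(1+\exp(-b_ja_j^Tx))+\lambda\|x\|^2$, $b_j=\pm1$, used in \cite{BKM}. The function $\ell(t)=\log(1+\exp(-t))$ satisfies $|\ell'''|\le\ell''$, and hence
\[
\nabla^2f_j(x)\preceq\exp(\|a_j\|\|x-x'\|)\nabla^2f_j(x').
\]
Thus \eqref{var} holds with $R=1/(21\max_j\|a_j\|)$. In particular, with the full sample, the pure method with the short step converges linearly whenever $R_0\le1/(42\max_j\|a_j\|)$, however small $\lambda>0$ is.

The proof of Theorem \ref{thm:nest} does not use the finiteness of $\N$, so it also covers an unbounded sample.

\begin{cor}\label{cor}
Let $f_1,f_2,\dots$ be independent and identically distributed quadratics satisfying \eqref{muL}. Let $x_*$ satisfy $\E\nabla f_1(x_*)=0$ and $\E\|\nabla f_1(x_*)\|^2=G^2<\infty$. Take $\N_k=\{1,\dots,N_k\}$, with fixed nondecreasing sizes satisfying \eqref{tau}. Then Algorithm \ref{alg} with $y^{(1)}$ satisfies
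\[
\E\|x_k-x_*\|^2\le4K^2\Big(q^{k-1}\E R_0^2+\frac{10^4\,G^2}{\mu^2N_{k-1}}\Big).
\]
\end{cor}
\begin{proof}
Let $S_m=\sum_{i\le m}\nabla f_i(x_*)$, so that $\xi_j=S_{N_j}/N_j$. Since $q\le\tau^{-2}$, we have $q^{k-1-j}\le(N_j/N_{k-1})^2$. The inner maximum in \eqref{main} is therefore at most $N_{k-1}^{-2}\max_{m\le N_{k-1}}\|S_m\|^2$. By Doob's inequality, its expectation is at most $4G^2/N_{k-1}$.
\end{proof}

For $f_j(x)=\frac\mu2\|x-a_j\|^2$, the exact minimizer of a sample of size $m$ has mean square error $G^2/(\mu^2m)$. The short step thus loses only an absolute constant in the worst case. Notice that \eqref{tau} allows the sample to grow only if $N_0\ge10^5\kappa$.

\section{Worst-Case Examples}
All examples in this section are quadratic, with $\mu=1$, $L=\kappa$ and $x_*=0$, and they concern the pure method.

\subsection{Choice of the Step and of the Displacement}
\begin{thm}\label{thm:comp}
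\begin{enumerate}
\item[(i)] For the long step, the three bounds displayed in Theorem \ref{thm:full}(ii) are attained as $\kappa\to\infty$, up to the factors $4$, $4$ and $16$. The factor $K^2=\kappa$ multiplying the sampling error in \eqref{main} also has the right order.
\item[(ii)] With $y^{(2)}$ and either step, $\|x_2-x_*\|$ can be arbitrarily large although $\kappa=1$, $R_0=1$ and $\|\xi_j\|\le2$ for all $j$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Let $H=\diag(1,\kappa)$ and $g_0=u:=(1,\kappa^{-1/2})^T$, so that $e_0=(1,\kappa^{-3/2})^T$. An initial exact line search gives $\alpha_0=\alpha_1=\alpha:=(\kappa+1)/(2\kappa)$. The second coordinate of $e_2$ is
\[
(1-\alpha\kappa)^2\kappa^{-3/2}=\frac{(\kappa-1)^2}{4\kappa^{3/2}}\sim\frac{\sqrt\kappa}4 ,
\]
and the first is bounded. The error, the gradient and the optimality gap therefore grow by factors asymptotic to $\sqrt\kappa/4$, $\kappa^{3/2}/4$ and $\kappa^2/16$.

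Now take $N=2$, $f_{1,2}(x)=\frac12x^THx\pm u^Tx$, $\N_k=\{1\}$ and $x_0=0$. Then \eqref{rel} holds and $\xi_k=u$. As $\alpha_0\to0$ we have $R_0\to0$, $\alpha_1=\alpha$ and $\alpha_2\to\alpha$. Hence $x_3\to((I-\alpha H)^2-I)H^{-1}u$, whose norm is asymptotic to $\sqrt\kappa\,\|u\|/4$.

(ii) Let $n=1$, $N=3$, $0<t<1$ and $f_j(x)=\frac12x^2+c_jx$, with $(c_1,c_2,c_3)=(1,3-2t,2t-4)$. Take $\N_0=\{1\}$, $\N_1=\{1,2\}$, $x_0=0$ and $\alpha_0=1$. Then $\xi_0=1$, $\xi_1=2-t$, $x_1=-1$, $g_1=1-t$ and $y_0^{(2)}=-t$. Both steps equal $1/t$, so $x_2=-1/t$.
\end{proof}

For the short step the order $\sup_j\|\xi_j\|/\mu$ cannot be improved either: with the constant sample in (i), the iterates converge to $-H^{-1}u$.

\subsection{Influence of the Batch Size}
The batch size in Theorem \ref{thm:ind} is optimal up to the logarithm.

\begin{thm}
Let $B$ be an integer with $1\le B\le\kappa/64$. There is a problem in $\R^2$ whose components have a common minimizer, with the following property. For either step and suitable $x_0,\alpha_0$, the method of Theorem \ref{thm:ind} with $N_k=B$ satisfies $\E\|x_{2k}-x_*\|^2\to\infty$ geometrically.
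\end{thm}
\begin{proof}
Take $N=2B$ and $f_j(x)=\frac12x^TA_jx$, where $A_1=\diag(\kappa,1)$, $A_2=\diag(1,\kappa)$ and $A_j=I$ otherwise. Let $\Lambda=1+(\kappa-1)/B\ge64$. A batch contains the index $1$ exactly once and avoids the index $2$ with probability $\frac12(1-1/B)^{B-1}\ge\frac16$. Its Hessian is then $\diag(\Lambda,1)$. The Hessian $\diag(1,\Lambda)$ occurs with the same probability.

Suppose that these two Hessians alternate, starting with the first. Take $x_0=(t,1)^T$ and $\alpha_0=\alpha$, where
\[
(\alpha,t^2)=\Big(\frac{\Lambda+1}{2\Lambda},\frac1\Lambda\Big)\ \ \text{(long)},\qquad
(\alpha,t^2)=\Big(\frac1{\sqrt\Lambda},\frac1{\sqrt\Lambda}\Big)\ \ \text{(short)}.
\]
Then $s_0=-\alpha(\Lambda t,1)^T$ and $y^{(1)}_0=-\alpha(\Lambda t,\Lambda)^T$, and substitution in \eqref{steps} gives $\alpha_1=\alpha$. In both cases $t^2=(1-\alpha)/(\alpha\Lambda-1)$. Hence $x_1=((1-\alpha\Lambda)t,1-\alpha)^T$ is, up to signs, a multiple of $(1,t)^T$. The situation repeats with the coordinates exchanged. So $\alpha_k=\alpha$ for all $k$, and $x_{k+2}=-\rho x_k$ with
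\[
\rho=(1-\alpha)(\alpha\Lambda-1)=\frac{(\Lambda-1)^2}{4\Lambda}\quad\text{or}\quad\frac{(\sqrt\Lambda-1)^2}{\sqrt\Lambda}.
\]
Both values are at least $49/8$. The first $2k$ batches alternate in this way with probability at least $6^{-2k}$. Therefore $\E\|x_{2k}\|^2\ge(49/48)^{2k}\|x_0\|^2$.
\end{proof}

\subsection{Influence of the Growth Factor}
For the short step, no bound of the form \eqref{main} with absolute constants holds for all nested samples unless $\tau-1=O(1/\kappa)$. To see this, let $\kappa\ge2$ and let all components be minimized at $0$. Give those in $\N_0$ the Hessian $H_0=\diag(1,2)$. Give the new components, which form a fraction $\theta$ of $\N_1$, the Hessian $H_0+(\kappa-2)aa^T$ with $a=(1,-1)^T/\sqrt2$.

Take $x_0=(1,\frac12)^T$ and $\alpha_0=\frac12$. Then $x_1=(\frac12,0)^T$ and $s_0\perp a$, so the added curvature is not detected and $\alpha_1=3/5$. Consequently
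\[
\|x_2\|\ge|a^Tx_2|=\frac{|3\theta(\kappa-2)-2|}{10\sqrt2},
\]
which is unbounded as $\theta\kappa\to\infty$, although $\xi_k=0$ and $R_0<2$.

\section{Conclusions}
On quadratics the Barzilai--Borwein method is monotone in a simple norm of its last two iterates. This gives dimension-free bounds on its overshoot and its rate, and it allows the subsampled method to be analysed without a line search.

The results give worst-case counterparts of three observations in \cite{BKM}. A displacement computed on one sample is stable, while one computed on consecutive samples need not be. Nested samples are stable for every ordering of the data. That guarantee requires a small growth factor. For least squares, the mini-batch and unbounded sample cases raised there are covered by Theorem \ref{thm:ind} and Corollary \ref{cor}. The analysis also gives a reason to prefer the short step when gradients are sampled.

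The thresholds are worst-case statements with large constants. They do not explain why spectral steps are usually much faster than fixed steps, and they allow no saving from subsampling when $\kappa$ is comparable to $N$, as with the regularization $\lambda=1/N$ of \cite{BKM}. We do not know whether the logarithm in Theorem \ref{thm:ind} is necessary, or how large the constant in \eqref{var} can be.

\end{document}
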